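# On the worst-case sizes of BDDs and ZDDs representing laminar matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emoto, Iwamasa, and Minato showed that partition and nested matroids, when suitably ordered, have binary decision diagrams (BDDs) and zero-suppressed binary decision diagrams (ZDDs) of width at most the pathwidth plus one. We determine how much of this compactness remains in the larger class of laminar matroids. First, we construct matroids that are both laminar and transversal and whose diagrams have superpolynomial width in every order. Second, we show that every laminar matroid has an order whose diagrams are at most a polynomial factor larger than this lower bound. Consequently, the worst-case size of an optimally ordered BDD or ZDD for an $n$-element laminar matroid is

$$
n^{\frac12\log_\beta n-\log_\beta\log_\beta n+O(1)},\qquad \beta=1+\sqrt3 .
$$

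This holds both for the family of independent sets and for the family of bases.

**Keywords:** Binary decision diagram, Zero-suppressed binary decision diagram, Laminar matroid, Variable ordering

## 1 Introduction

A *matroid* $M$ consists of a finite ground set $E=E(M)$ and a family $\mathcal I(M)\subseteq 2^E$ of *independent sets*. The family must be nonempty and closed under taking subsets, and any independent set must be extendable by an element of any larger independent set. The maximal independent sets are the *bases*, and they form the family $\mathcal B(M)$. This paper concerns the following classes.

**Example 1.1 (Laminar and transversal matroids).** Let $\mathcal A\subseteq 2^E$ be a family in which any two members are disjoint or comparable by inclusion, and let $c\colon\mathcal A\to\mathbb N$. The sets $I$ with $|I\cap A|\le c(A)$ for all $A\in\mathcal A$ are the independent sets of a *laminar matroid*.

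The partial transversals of a sequence of subsets of $E$ are the independent sets of a *transversal matroid*, and the sequence is a *presentation* of it. Direct sums of uniform matroids are *partition matroids*, and transversal matroids presented by a chain are *nested matroids*. Partition and nested matroids are both laminar and transversal (see [5, 6]). ∎

Emoto, Iwamasa, and Minato [5] proposed storing matroids as *binary decision diagrams* (BDDs) [3] or *zero-suppressed binary decision diagrams* (ZDDs) [9]. A total order $\preceq$ on $E$ determines a BDD and a ZDD for each of $\mathcal I(M)$ and $\mathcal B(M)$. We call these four diagrams the *BDDs/ZDDs for $M$*. The *size* of a diagram counts its non-terminal nodes, and its *width* is the largest number of such nodes with a common label.

For a partition or nested matroid, some order gives width at most the pathwidth of $M$ plus one [5, Theorem 1.5]. In particular, the size is $O(n^2)$, where $n=|E|$. For laminar matroids, the width of a level is not bounded by any function of the connectivity at that level [5, Theorem 4.10]. However, the example showing this has rank two, so its diagrams have polynomial size in every order. This leaves open whether a good order always makes the diagrams of a laminar matroid small.

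### Our contribution

Throughout the paper, let

$$
\beta:=1+\sqrt3,\qquad Q(n):=n^{\frac12\log_\beta n-\log_\beta\log_\beta n}.
$$

In Section 3, we show that no order need give polynomial size.

**Theorem 1.2.** *There is a constant $C$ such that, for every sufficiently large $n$, some $n$-element matroid $M$ has the following properties:*

- *$M$ is both laminar and transversal (proved by Lemma 3.1).*
- *For every total order on $E(M)$, each of the BDDs/ZDDs for $M$ has width, and hence size, at least $Q(n)/n^C$ (proved by Theorem 3.4).*

Pathwidth is at most $n$. Thus the bound for partition and nested matroids does not extend to the matroids that are both laminar and transversal, even if it is weakened to an arbitrary polynomial in the pathwidth and $n$.

In Section 4, we show that these examples are the worst laminar matroids, up to a polynomial factor.

**Theorem 1.3.** *There is a constant $C$ such that every laminar matroid $M$ on $n\ge3$ elements has a total order for which each of the BDDs/ZDDs for $M$ has size at most $n^C Q(n)$ (proved by Theorem 4.3). Such an order can be computed from $(\mathcal A,c)$ in polynomial time (Section 4.3).*

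**Corollary 1.4.** *For each of the four types of diagram, the maximum over $n$-element laminar matroids of the minimum size over all orders is $n^{\frac12\log_\beta n-\log_\beta\log_\beta n+O(1)}$.*

The constant $\beta$ is the positive root of $\beta^2=2\beta+2$. This equation reflects the construction, in which the $k$th matroid contains two copies of each of the previous two.

## 2 Preliminaries

We write $\mathbb N$ for the non-negative integers and $z^+$ for $\max\{z,0\}$. If $\ell=\log_\beta n$ and $k=\ell-\log_\beta\ell+O(1)$, then $k^2/2=\ell^2/2-\ell\log_\beta\ell+O(\ell)$. Hence

$$
\beta^{k^2/2}=Q(n)\,n^{\pm O(1)}. \tag{2.1}
$$

### 2.1 Matroids

We use the standard notation [10] for the rank function $r_M$, the rank $r(M)$, restriction $M|X$, contraction $M/X$, direct sum $\oplus$, and the uniform matroid $U_{r,n}$. For $0\le t\le r(M)$, the *truncation* $\tau^t(M)$ keeps exactly the independent sets of size at most $r(M)-t$.

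Let $M$ be a matroid on $E$, and fix $S\subseteq E$. For an independent set $X\subseteq S$, put

$$
M\langle X\rangle:=(M/X)|(E\setminus S).
$$

A set $Y\subseteq E\setminus S$ is independent in $M\langle X\rangle$ exactly when $X\cup Y$ is independent in $M$. Every minor of $M$ on $E\setminus S$ has this form.

Let $\mu(M,S)$ be the number of these minors, counted as labeled matroids. When $S$ is not contained in $E$, all such notation refers to $S\cap E$.

**Lemma 2.1.** *The following hold.*

1. *$\mu(M,S)\ge\mu(M|F,S)$ for every $F\subseteq E$.*
2. *$\mu(M_1\oplus M_2,S)=\mu(M_1,S)\,\mu(M_2,S)$.*
3. *$\mu(M,S)\ge r_M(S\cap E)+r_M(E\setminus S)-r(M)+1$.*

*Proof.* Each $(M|F)\langle X\rangle$ is the restriction of $M\langle X\rangle$ to $F\setminus S$, which gives (1). Minors of a direct sum are taken independently in the summands, which gives (2) (see also [5, Lemma 4.4]).

For (3), grow $X$ from the empty set to a basis of $S\cap E$, one element at a time. The rank of $M\langle X\rangle$ falls from $r_M(E\setminus S)$ to $r(M)-r_M(S\cap E)$ in steps of at most one. ∎

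### 2.2 BDDs and ZDDs

Let $E=\{e_1\prec\dots\prec e_n\}$ and $E_i:=\{e_1,\dots,e_i\}$. The decision tree of a family $\mathcal S\subseteq2^E$ tests the elements in this order. Each branch ends in the terminal $\top$ or $\bot$, according to membership in $\mathcal S$.

Both diagrams arise from this tree by merging nodes with the same label and children, and by bypassing redundant nodes, until neither step applies. In a BDD, a node is redundant if its two children coincide. In a ZDD, it is redundant if its 1-child is $\bot$.

The connection between nodes and minors comes from [5, Section 4], and for graphs from Sekine, Imai, and Tani [13]. We need it in the following form.

**Lemma 2.2.** *Let $\mu:=\max_{0\le i\le n}\mu(M,E_i)$. Each of the BDDs/ZDDs for $M$ has width at most $\mu$ and size at least $\mu-1$.*

*Proof.* Fix $S=E_i$ and $\mathcal S\in\{\mathcal I(M),\mathcal B(M)\}$. For $X\subseteq S$, the node of the decision tree reached by $X$ represents the family

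$$
\mathcal S_X:=\{Y\subseteq E\setminus S: X\cup Y\in\mathcal S\}.
$$

After reduction, distinct nonempty families $\mathcal S_X$ correspond to distinct nodes other than $\bot$, and equal families correspond to the same node. Every node labeled $e_{i+1}$ arises in this way. It therefore suffices to show that there are exactly $\mu(M,S)$ nonempty families $\mathcal S_X$.

For independent sets, these are the families $\mathcal I(M\langle X\rangle)$ with $X$ independent. For bases, they are the families $\mathcal B(M\langle X\rangle)$ with $X$ independent and $X\cup(E\setminus S)$ spanning. The spanning condition excludes no minor, since adding to $X$ an element outside the closure of $X\cup(E\setminus S)$ leaves $M\langle X\rangle$ unchanged. ∎

## 3 Lower bounds on widths in all orders

### 3.1 Related work

Funk, Mayhew, and Newman [7] showed that transversal matroids of bounded branch-width can have unbounded decomposition-width. Their examples are duals of rank-three matroids. They have $O(n^3)$ bases and hence diagrams of polynomial size.

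Quasi-polynomial bounds are known for other Boolean functions with a tree structure. Razgon [12] constructed CNF formulas that have polynomial-size sentential decision diagrams but need BDDs of size $n^{\Omega(\log n)}$ in every order. In the other direction, quasi-polynomial simulations were given by Beame and Liew [1], for decomposable circuits by nondeterministic read-once programs, and by Berkholz, Micun, and Razgon [2], for tree decision diagrams by BDDs. The usual method of recursing on the smaller subtrees also gives $n^{O(\log n)}$ for laminar matroids, so the point of Theorem 1.3 is its exact exponent. We know of no earlier superpolynomial lower bound for laminar matroids.

Both of our proofs borrow from the theory of linear layouts of trees [4, 11]. There, lower bounds come from taking the middle of the critical moments of three branches, an idea also used in [12]. Upper bounds come from following a path with small side branches. Those arguments lead to logarithms to base three. In our setting, the third branch can be replaced by two branches from one level lower, which leads to base $1+\sqrt3$.

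### 3.2 Proof of Theorem 1.2

For a matroid $N$ of rank $r$, let $\operatorname{ext}(N)$ be its free extension by $2r$ new elements. That is, a set $I$ is independent in $\operatorname{ext}(N)$ exactly when $I\cap E(N)\in\mathcal I(N)$ and $|I|\le r$.

Define $M_0$ and $M_1$ to be $U_{256,512}$. For $k\ge2$, define

$$
M_k:=\operatorname{ext}\bigl(\operatorname{ext}(M_{k-1}\oplus M_{k-1})\oplus M_{k-2}\oplus M_{k-2}\bigr),
$$

where the four copies have disjoint ground sets. Write $r_k:=r(M_k)$ and $n_k:=|E(M_k)|$.

**Lemma 3.1.** *Each $M_k$ is laminar and transversal. Moreover,*

$$
r_k\le r_{k+1}\le4r_k,\qquad 256\beta^{k-1}\le r_k\le256\beta^k,\qquad n_k\le4(k+1)r_k .
$$

*Proof.* The matroid $U_{256,512}$ is laminar and has a presentation with as many sets as its rank. Direct sums preserve both properties. So does $\operatorname{ext}$: give the new ground set capacity $r$, and add the new elements to each of the $r$ sets of the presentation.

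The inequalities follow by induction from $r_k=2r_{k-1}+2r_{k-2}$ and

$$
n_k=2n_{k-1}+2n_{k-2}+4r_{k-1}+2r_k\le2n_{k-1}+2n_{k-2}+4r_k .\qquad\blacksquare
$$

The induction below uses two refinements of $\mu(N,S)$:

- $\rho(N,S)$ is the sum of $1+r(K)$ over all minors $K$ of $N$ on $E(N)\setminus S$.
- $\alpha(N,S)$ is the number of distinct pairs $(N\langle X\rangle,|X|)$, where $X$ ranges over the independent subsets of $S\cap E(N)$.

The definitions give

$$
\begin{aligned}
\rho(N,S)&\ge\max\{\mu(N,S),\ r_N(E(N)\setminus S)\},\\
\alpha(N,S)&\ge\max\{\mu(N,S),\ r_N(E(N)\cap S)\}.
\end{aligned}\tag{3.1}
$$

Both quantities are at most $(r(N)+1)\mu(N,S)$.

**Lemma 3.2.** *Let $N$ be a matroid of rank $r$ that has $N_1\oplus N_2\oplus N_3$ as a restriction. Then, for every set $S$,*

$$
\rho(\operatorname{ext}(N),S)\ge\frac{\rho(N_1,S)\,\rho(N_2,S)\,\alpha(N_3,S)}{r+1}.
$$

*Proof.* Let $M:=\operatorname{ext}(N)$, let $F$ be its set of $2r$ new elements, and let $U:=E(N_1\oplus N_2\oplus N_3)\setminus S$.

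Consider independent sets $X_j\subseteq S\cap E(N_j)$ for $j=1,2,3$, with union $X$. Put $K_j:=N_j\langle X_j\rangle$ and $q_j:=r(K_j)$. Then $|X|+q_1+q_2+q_3\le r$.

If $G\subseteq F\cap S$ and $|G|\le r-|X|$, then $X\cup G$ is independent in $M$. A set $Y\subseteq U$ is independent in $M\langle X\cup G\rangle$ exactly when

$$
Y\in\mathcal I(K_1\oplus K_2\oplus K_3)\quad\text{and}\quad |Y|\le r-|X|-|G|. \tag{3.2}
$$

Since $|F|=2r$, one of the following cases applies.

(i) *Suppose that $|F\cap S|\ge r$.* For each triple $(K_1,K_2,K_3)$, fix sets $X_j$ producing it. For each integer $t$ with $0\le t\le\min\{q_1,q_2\}$, choose $G$ of size

$$
r-|X|-(q_1+q_2+q_3-t).
$$

By (3.2), the restriction of $M\langle X\cup G\rangle$ to $U$ is $\tau^t(K_1\oplus K_2\oplus K_3)$. Its rank is at least $\max\{q_1,q_2\}+q_3$, so it has each $K_j$ as a restriction. Its rank then determines $t$.

Thus different choices of $(K_1,K_2,K_3,t)$ give different minors, each of rank at least $\max\{q_1,q_2\}$. Consequently,

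$$
\begin{aligned}
\rho(M,S)&\ge\sum_{K_1,K_2,K_3}(1+\min\{q_1,q_2\})(1+\max\{q_1,q_2\})\\
&=\rho(N_1,S)\,\rho(N_2,S)\,\mu(N_3,S).
\end{aligned}
$$

The assertion follows from $\mu(N_3,S)\ge\alpha(N_3,S)/(r+1)$.

(ii) *Suppose that $|F\setminus S|\ge r$.* Fix one $X_1$ for each $K_1$, one $X_2$ for each $K_2$, and one $X_3$ for each pair counted by $\alpha(N_3,S)$. Take $G=\emptyset$.

By (3.2), the restriction of $M\langle X\rangle$ to $U$ is $K_1\oplus K_2\oplus K_3$. Since $F\setminus S$ spans $M$, the rank of $M\langle X\rangle$ is $r-|X|\ge q_1+q_2$. Hence the minor determines $K_1,K_2,K_3$ and then $|X_3|$. It follows that

$$
\rho(M,S)\ge\alpha(N_3,S)\sum_{K_1,K_2}(1+q_1+q_2).
$$

The assertion follows from $(1+q_1)(1+q_2)\le(r+1)(1+q_1+q_2)$. ∎

Now fix any total order on $E=E(M_k)$, with initial segments $E_i$. A *block of level $j$* is a copy of $M_j$ used in the construction of $M_k$, including $M_k$ itself. A block $P$ of level $j\ge2$ has four *children*: $P_1,P_2$ of level $j-1$, and $P_3,P_4$ of level $j-2$. Their direct sum is a restriction of $P$, and each has rank at least $r(P)/16$.

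We assign an index $\kappa(P)$ to every block. At levels zero and one, choose it so that $|E_{\kappa(P)}\cap E(P)|=256$. At higher levels, name the children so that $\kappa(P_1)\le\kappa(P_2)$ and $\kappa(P_3)\le\kappa(P_4)$, and put

$$
\kappa(P):=\operatorname{median}\bigl(\kappa(P_1),\kappa(P_2),\kappa(P_4)\bigr).
$$

In particular, at least two children have index at most $\kappa(P)$, and at least two have index at least $\kappa(P)$.

**Lemma 3.3.** *Let $P$ be a block. If $\kappa(P)\le i$, then $\alpha(P,E_i)\ge r(P)/16$. If $\kappa(P)\ge i$, then $\rho(P,E_i)\ge r(P)/16$.*

*Proof.* Let $Z:=E_i$ in the first case and $Z:=E\setminus E_i$ in the second. By (3.1), it suffices to show that either $Z\cap E(P)$ spans $P$ or $\mu(P,E_i)\ge r(P)/16$. We use induction on the level. At levels zero and one, $Z$ contains at least 256 elements of $P$, and these span $P$.

Suppose that the level is at least two and that $Z\cap E(P)$ does not span $P$. Then $Z$ contains fewer than $r(P)$ of the $2r(P)$ elements added in the last extension. Hence $E(P)\setminus Z$ spans $P$, and Lemma 2.1(3) gives

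$$
\mu(P,E_i)>r_P(Z\cap E(P)).
$$

Choose two children $R,R'$ whose indices satisfy the same inequality with respect to $i$ as the one assumed for $P$. If either of them is spanned by its elements in $Z$, the displayed bound gives $\mu(P,E_i)>r(P)/16$. Otherwise, Lemma 2.1(1), (2) and the induction hypothesis give

$$
\mu(P,E_i)\ge\mu(R,E_i)\,\mu(R',E_i)\ge\frac{r(R)\,r(R')}{256}\ge r(R)\ge\frac{r(P)}{16}.\qquad\blacksquare
$$

**Theorem 3.4.** *Let $\pi_j:=\prod_{l=0}^{j}(r_l/2^{19})$. Every block $P$ of level $j$ satisfies $\rho(P,E_{\kappa(P)})\ge\pi_j$. Consequently, every total order on $E(M_k)$ has an initial segment $S$ with $\mu(M_k,S)\ge\beta^{k^2/2-O(k)}$.*

*Proof.* We use induction on $j$. For $j\le2$, we have $\pi_j\le1$, and there is nothing to prove.

Let $j\ge3$, $r:=r_j$, and $i:=\kappa(P)$. We omit the argument $E_i$ from $\rho$ and $\alpha$. Whenever Lemma 3.3 applies to a child of $P$, it gives a lower bound of $r/2^8$. Every denominator arising from Lemma 3.2 below is at most $2r$.

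(i) *Suppose that $\kappa(P_4)\le\kappa(P_1)$.* Then $i=\kappa(P_1)$. Apply Lemma 3.2 to $P$ with $(N_1,N_2,N_3)=(P_1,P_2,P_4)$. The induction hypothesis for $P_1$ and Lemma 3.3 for $P_2,P_4$ give

$$
\rho(P)\ge\frac{\pi_{j-1}(r/2^8)^2}{2r}=\frac{\pi_{j-1}\,r}{2^{17}}\ge\pi_j .
$$

(ii) *Suppose that $\kappa(P_4)\ge\kappa(P_2)$.* Then $i=\kappa(P_2)$. The same calculation applies with $(N_1,N_2,N_3)=(P_2,P_4,P_1)$.

(iii) *Suppose that $\kappa(P_1)<\kappa(P_4)<\kappa(P_2)$.* Then $i=\kappa(P_4)$. Choose two children $R,R'$ of $P_2$ with indices at least $\kappa(P_2)$. Their ranks are at least $r_{j-3}\ge r/64$, so Lemma 3.3 gives $\rho(R),\rho(R')\ge r/2^{10}$.

Apply Lemma 3.2 to the inner extension $D:=\operatorname{ext}(P_1\oplus P_2)$ with the triple $(R,R',P_1)$. We obtain

$$
\rho(D)\ge\frac{(r/2^{10})^2(r/2^8)}{2r}=\frac{r^2}{2^{29}}.
$$

Next apply Lemma 3.2 to $P$ with the triple $(P_4,D,P_3)$. The induction hypothesis applies to $P_4$, and $\kappa(P_3)\le i$. Thus

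$$
\rho(P)\ge\frac{\pi_{j-2}(r^2/2^{29})(r/2^8)}{2r}=\frac{\pi_{j-2}\,r^2}{2^{38}}\ge\pi_j .
$$

This completes the induction. Finally, Lemma 3.1 gives

$$
\mu(M_k,E_{\kappa(M_k)})\ge\frac{\pi_k}{r_k+1}\ge\beta^{k^2/2-O(k)}.\qquad\blacksquare
$$

Given a sufficiently large $n$, put $\ell:=\log_\beta n$ and $k:=\lfloor\ell-\log_\beta(1024\ell)\rfloor$. Then $n_k\le1024(k+1)\beta^k\le n$. Add $n-n_k$ coloops to $M_k$. The resulting matroid is laminar and transversal, and Lemma 2.1(1) shows that the bound of Theorem 3.4 holds for it in every order.

By Lemma 2.2 and (2.1), each of its diagrams has size at least $Q(n)/n^{O(1)}$. The width is at least the size divided by $n$. This proves Theorem 1.2.

## 4 Upper bounds on widths in good orders

We express the upper bound through the series

$$
\Phi(x):=\sum_{j\ge0}\frac{x^j}{j!\,\beta^{j(j-1)/2}}\qquad(x\ge0).
$$

Series of this kind appear in Mahler's work on partitions into powers [8]. The function $\Phi$ is increasing and convex, with $\Phi(0)=1$ and $\Phi'(x)=\Phi(x/\beta)$. Therefore, for $y,\sigma\ge0$,

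$$
(\sigma+1)\Phi(y)\le\Phi(\beta y)+\sigma\Phi'(\beta y)\le\Phi(\beta y+\sigma). \tag{4.1}
$$

### 4.1 Weighted trees

A *weighted tree* $T$ is a rooted tree in which every internal node $v$ has two children and a weight $s(v)\in\mathbb N$. Leaves have weight zero. We use the following notation:

- $T_v$ is the subtree rooted at $v$.
- $m(v)$ is the total weight of $T_v$.
- $h(v)$ is the total weight of the proper ancestors of $v$.

Two nodes are *incomparable* if neither is an ancestor of the other.

A *realization* of $T$ assigns a matroid $M_v$ to every node. The leaves receive arbitrary matroids, possibly empty, on disjoint ground sets. An internal node $v$ with children $u,u'$ receives

$$
M_v=\tau^{t_v}(M_u\oplus M_{u'})\qquad\text{for some }t_v\le s(v).
$$

Every laminar matroid $M$ on $n\ge1$ elements is the root matroid of a realization with one-element leaves and total weight at most $n-r(M)$. This is a form of a theorem of Fife and Oxley [6, Theorem 1.5]. Explicitly, discard the empty set from $\mathcal A$, and add $E$ and all missing singletons with vacuous capacities. At each non-singleton $A$ in the inclusion tree, take the direct sum of the matroids of its children, and truncate it to rank $c(A)$ if its rank is larger. Let the weight of $A$ be the rank lost. Finally, make the tree binary using nodes of weight zero.

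For a set $L$ of leaves, let $S_L$ be the union of their ground sets. Define $\mu(T,L)$ as the supremum of $\mu(M_{\mathrm{root}},S_L)$ over all realizations of $T$. In $\mu(T_v,L)$, we ignore the leaves outside $T_v$. If $L$ contains all or none of the leaves of $T$, then $\mu(T,L)=1$.

We first describe how minors are formed along the tree. Fix a realization, put $S=S_L$, and let $X\subseteq S$ be independent in $M_{\mathrm{root}}$. For each node $v$, the set $X_v:=X\cap E(M_v)$ is independent in $M_v$. Put

$$
N_v:=M_v\langle X_v\rangle,\qquad d_v:=r(M_v)-|X_v|-r(N_v)\ge0 .
$$

Suppose that $v$ has children $u,u'$. A set is independent in $N_v$ exactly when it is independent in $N_u\oplus N_{u'}$ and has size at most

$$
r(M_v)-|X_v|=r(N_u)+r(N_{u'})+d_u+d_{u'}-t_v .
$$

Hence

$$
N_v=\tau^{(t_v-d_u-d_{u'})^+}(N_u\oplus N_{u'}),\qquad d_v=(d_u+d_{u'}-t_v)^+ . \tag{4.2}
$$

In particular, the matroids $N_v$ form another realization of $T$.

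**Lemma 4.1.** *Let $u,u'$ be siblings. If $L$ contains all or none of the leaves outside $T_u\cup T_{u'}$, then*

$$
\mu(T,L)\le(h(u)+1)\,\mu(T_u,L)\,\mu(T_{u'},L).
$$

*Proof.* Fix a realization, and consider the siblings $w$ of the non-root proper ancestors of $u$.

If $L$ contains all the outside leaves, then every such $N_w$ is empty. By (4.2), $N_{\mathrm{root}}=\tau^t(N_u\oplus N_{u'})$ for some $t\in\{0,\dots,h(u)\}$.

If $L$ contains none of them, then $N_w=M_w$ and $d_w=0$ for every such $w$. By (4.2), $N_{\mathrm{root}}$ is determined by $N_u$, $N_{u'}$, and $d_u+d_{u'}$. All values $d_u+d_{u'}\ge h(u)$ have the same effect, since they cancel every truncation above $u$.

In both cases, each pair $(N_u,N_{u'})$ gives at most $h(u)+1$ minors. ∎

To *shrink* $T_u$ is to replace it by a single leaf $u$.

**Lemma 4.2.** *Let $T$ have at least two leaves.*

1. *Suppose that $L$ contains all or none of the leaves of $T_u$. Let $T'$ be obtained by shrinking $T_u$, and let $L'$ be the image of $L$. Then $\mu(T,L)\le\mu(T',L')$.*
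2. *If $a\in L$, then $\mu(T,L)\le(h(a)+1)\,\mu(T,L\setminus\{a\})$.*

*Proof.* Every realization of $T$ induces one of $T'$, which gives (1).

For (2), fix a realization and first delete or contract the elements belonging to $a$. By Lemma 4.1, this gives at most $h(a)+1$ different matroids. By (4.2), each is the root matroid of a realization of $T$ in which the other leaves are unchanged. Each therefore yields at most $\mu(T,L\setminus\{a\})$ minors when the remaining elements of $S_L$ are deleted or contracted. ∎

### 4.2 Proof of Theorem 1.3

The *cost* of an order on the leaves of $T$ is the maximum of $\mu(T,L)$ over its initial segments $L$. We need part (A) of the next theorem. Part (B) is included for the induction.

**Theorem 4.3.** *Let $T$ be a weighted tree of total weight $m$.*

**(A)** *Its leaves have an order of cost at most $\Phi(4m)$.*

**(B)** *Let $a,b$ be sibling leaves and $\eta:=h(a)$. Then some order that starts with $a$ and ends with $b$ has cost at most $\Phi\bigl(2\beta^2(m-\eta)+12\eta\bigr)$.*

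*Proof.* We prove both parts together by induction on the number of leaves. A one-leaf tree has cost one, so assume that $T$ has at least two leaves. We may disregard the empty and the full initial segments.

Whenever a proper subtree $T_w$ appears in a list, it stands for its leaves in the order supplied by (A). Let $w$ be a node with sibling $w'$. Call a set $L$ of leaves *plain at $w$* if

- $L$ meets $T_w$ in an initial segment of that order,
- $L$ contains all or none of the leaves of $T_{w'}$, and
- $L$ contains all or none of the leaves outside $T_w\cup T_{w'}$.

For such a set, Lemma 4.1 gives

$$
\mu(T,L)\le(h(w)+1)\,\Phi(4m(w)). \tag{4.3}
$$

Consider a path from an internal node $u$ down to a leaf $z$. Its *side nodes* are the siblings of its nodes other than $u$. List them as $w_1,\dots,w_l$ from bottom to top. The *ascent* and the *descent* along the path are, respectively, the orders

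$$
z,T_{w_1},\dots,T_{w_l}\qquad\text{and}\qquad T_{w_l},\dots,T_{w_1},z
$$

on the leaves of $T_u$.

**Proof of (A).** Call a node $v$ *heavy* if

$$
4\beta m(v)+h(v)>4m .
$$

By (4.1) and (4.3), a set that is plain at a non-heavy node satisfies $\mu(T,L)\le\Phi(4m)$.

No leaf is heavy, and the parent of a heavy node is heavy. Moreover, no three heavy nodes are pairwise incomparable. Indeed, if their subtrees had total weight $m'$, then each of the three nodes would have $h(v)\le m-m'$. Adding the three inequalities would give

$$
12m<4\beta m'+3(m-m')\le12m .
$$

If the heavy nodes lie on one root-to-leaf path, use the ascent along that path. Every initial segment under consideration is plain at a side node, and no side node is heavy.

Otherwise, there are heavy siblings $u,u'$. The heavy nodes of $T_u$ lie on a path from $u$ to a leaf, and the same holds for $T_{u'}$. Let $T'$ be obtained by shrinking both subtrees. It has fewer leaves than $T$, so (B) gives an order on $T'$ that starts with $u$ and ends with $u'$. Replace $u$ in this order by the ascent along the first path, and $u'$ by the descent along the second.

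An initial segment ending in the ascent or the descent is plain at a non-heavy side node. For the remaining segments, Lemma 4.2(1) gives

$$
\mu(T,L)\le\Phi\bigl(2\beta^2q+12h(u)\bigr),\qquad q:=m-m(u)-m(u')-h(u).
$$

Since $u$ and $u'$ are heavy, we have $4\beta(m-q-h(u))+2h(u)>8m$. Multiplying by $\beta/2$ and using $\beta(\beta-2)=2$, we obtain

$$
2\beta^2q+(2\beta^2-\beta)h(u)<4m .
$$

As $2\beta^2-\beta=3\beta+4>12$, these segments also satisfy $\mu(T,L)\le\Phi(4m)$.

**Proof of (B).** Put $x:=2\beta^2(m-\eta)+12\eta$, so that $\eta\le x/12$. The segment $\{a\}$ satisfies $\mu(T,\{a\})\le\eta+1\le\Phi(x)$, and we disregard it from now on.

The *spine* consists of $a$, $b$, and their ancestors. A *branch* is a subtree whose root is off the spine and has its parent on the spine. Call a node $v$ off the spine *big* if

$$
4\beta^2m(v)+\beta\eta+h(v)>x,
$$

and *small* otherwise. For a small node $w$, two applications of (4.1) give

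$$
(h(w)+1)(\eta+1)\,\Phi(4m(w))\le\Phi\bigl(4\beta^2m(w)+\beta\eta+h(w)\bigr)\le\Phi(x). \tag{4.4}
$$

Hence $\mu(T,L)\le\Phi(x)$ for the following two types of sets $L$.

- **Type I:** $a\in L$, and $L\setminus\{a\}$ is plain at a small node. The bound follows from Lemma 4.2(2), (4.3), and (4.4).
- **Type II:** For some branch $T_w$ with $w$ small and with sibling $w'$, the set $L$ consists of an initial segment of $T_w$ and all leaves of $T_{w'}$ except $b$. Lemma 4.1, applied to $a,b$ within $T_{w'}$, gives $\mu(T_{w'},L)\le\eta+1$. The bound follows by applying Lemma 4.1 to $w,w'$ and using (4.4).

No leaf is big, since $\beta\eta+m\le x$. If a big node has its parent off the spine, then that parent is big. Moreover, no two big nodes are incomparable. Indeed, their subtrees would have total weight $m'\le m-\eta$, and adding the two inequalities would give

$$
2x<4\beta^2m'+2\beta\eta+2(m-m')\le4\beta^2(m-\eta)+(2\beta+2)\eta\le2x .
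$$

If there is no big node, list $a$, then the branches from top to bottom, and then $b$. Every segment under consideration has Type I.

Otherwise, all big nodes lie on a path from the root $u$ of a branch down to a leaf. Let $u'$ be the sibling of $u$, which is a proper ancestor of $a$ and $b$. We consider two smaller instances of (B):

- the tree $T_{u'}$ with the leaves $a,b$, and
- the tree $T'$ obtained by shrinking $T_u$ and $T_{u'}$, with the leaves $u,u'$.

Let $\Phi(x_1)$ and $\Phi(x_2)$ be the respective bounds stated in (B). The two trees have total weights summing to $m-m(u)$, and their values of $\eta$ sum to the value of $\eta$ for $T$. Since $u$ is big and $h(u)\le\eta$, we have

$$
x_1+x_2=x-2\beta^2m(u)<\frac{x+(\beta+1)\eta}{2}.
$$

Put $y:=\min\{x_1,x_2\}$. Using $\eta\le x/12$ and $\beta<2.8$, we get

$$
\beta y+\eta\le\left(\frac\beta4+\frac{\beta(\beta+1)}{48}+\frac1{12}\right)x=\frac{15\beta+6}{48}\,x\le x .
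$$

Thus (4.1) gives

$$
(\eta+1)\Phi(y)\le\Phi(x). \tag{4.5}
$$

Start the order with $a$, followed by the ascent of $T_u$ along the path containing the big nodes. Segments ending in this ascent have Type I. We continue according to the value of $y$.

(i) *Suppose that $y=x_1$.* List the leaves of $T_{u'}$ other than $a,b$ in the order given by (B). For segments ending here, Lemma 4.1 applied to $u,u'$ gives

$$
\mu(T,L)\le(h(u)+1)\Phi(x_1)\le\Phi(x)
$$

by (4.5). Then list the branches above $T_u$ from bottom to top, and finish with $b$. Segments ending in these branches have Type II.

(ii) *Suppose that $y=x_2$.* List the leaves outside $T_u\cup T_{u'}$ in the order given by (B) for $T'$. For segments ending here, $L\setminus\{a\}$ contains all leaves of $T_u$ and none of $T_{u'}$. Both parts of Lemma 4.2, together with (4.5), give

$$
\mu(T,L)\le(\eta+1)\Phi(x_2)\le\Phi(x).
$$

Then list the branches inside $T_{u'}$ from top to bottom, and finish with $b$. Segments ending in these branches have Type I.

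In both cases, the cost is at most $\Phi(x)$. ∎

Applying part (A) to the tree of a laminar matroid and using Lemma 2.2 gives an explicit bound.

**Corollary 4.4.** *Every laminar matroid of rank $r$ on $n$ elements has a total order for which each of its BDDs/ZDDs has width at most $\Phi(4(n-r))$.*

It remains to estimate $\Phi(4n)$. Let $\ell:=\log_\beta n$ and $k:=\ell-\log_\beta\ell$, so that $n=\ell\beta^k$. Since $kj-j(j-1)/2\le(k+\tfrac12)^2/2$ for all $j$, we have

$$
\Phi(4n)=\sum_{j\ge0}\frac{(4\ell)^j}{j!}\,\beta^{kj-j(j-1)/2}\le e^{4\ell}\beta^{(k+1/2)^2/2}\le Q(n)\,n^{O(1)}
$$

by (2.1). The size is at most $n$ times the width, so the size bound of Theorem 1.3 follows.

### 4.3 Application: computation of a good order

The proof of Theorem 4.3 is an algorithm, and it never evaluates $\mu$. The weighted tree is computed from $(\mathcal A,c)$ as in Section 4.1. Each recursive call computes the values $m(v)$ and $h(v)$ and compares numbers of the form $p+q\sqrt3$, where $p$ and $q$ are integers of magnitude $O(n)$.

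The subproblems generated by a call have pairwise disjoint sets of internal nodes, and each has fewer internal nodes than its parent problem. There are therefore $O(n^2)$ calls on trees with more than one leaf, and the total time is polynomial. This completes the proof of Theorem 1.3. Together with Theorem 1.2, it gives Corollary 1.4.
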